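# Score Inference up to the Cluster-Count Ceiling: Exact Weak-Instrument Tests under Proportional Cluster Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** The clustered Anderson–Rubin statistic cannot exceed the number of clusters $G$, which limits its use when the number of instruments $d$ is comparable to $G$. We find the null distribution of the companion score statistic in this range, for a scalar parameter. With uncentered covariance estimates, the statistic is the squared sum of the coordinates of a unit vector. Suppose that the cluster sums are independent and Gaussian, and that score variances and score–Jacobian covariances agree across clusters up to one unknown scale per cluster. Then this vector is exactly sign-symmetric, for every $d<G$ and every pattern of first-stage strength. The result gives an exact sign-change test and, with equal scales, an exact $F_{1,G-1}$ test. With a fixed number of large clusters, both remain asymptotically exact after cross-fitting under product-rate conditions. Further results for Gaussian models cover centering, local power, and nonproportional covariances.

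## 1. Introduction

Meng (2026) establishes the validity of cross-fitted Anderson–Rubin (AR) and score tests in the clustered partially linear instrumental-variables (PLIV) model. That theory fixes the number of instruments $d$ and lets the number of clusters $G$ grow. The paper's quarter-of-birth application has $d=30$ and $G=51$. There the AR critical value is close to $G$, the largest value the statistic can take, and the robust confidence sets are uninformative.

What is the null distribution of the clustered score statistic near this ceiling? A simple answer looks unlikely. The statistic estimates two $d\times d$ covariance matrices from $G$ cluster sums. It then projects the moments on a direction that, under weak identification, is mostly noise computed from the same clusters.

Under a proportionality condition on the cluster covariances, we show that estimating this direction has no effect on the null distribution. The paper has three sets of results.

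- **Exact inference for every $d<G$.** For Gaussian cluster sums with proportional covariances, and under a weaker invariance condition, a sign-change score test is exact (Theorem 1). Cluster scales may be unknown, and first stages may differ arbitrarily across clusters. Equal Gaussian scales give an $F_{1,G-1}$ law that does not involve $d$ (Corollary 1). Both results hold asymptotically for a fixed number of large clusters with learned nuisances, under the usual rate conditions (Theorem 2).

- **The role of centering.** These results leave both covariance blocks uncentered. The statistic in Meng (2026) centers one block. In a homogeneous Gaussian model with endogeneity and $\limsup d/G<1$, that version has a $\chi^2_1$ limit uniformly in instrument strength if and only if $d^3/G^2\to0$ (Theorem 3).

- **Power and robustness.** In the strongly identified homogeneous Gaussian model, the test asymptotically retains a fraction $1-d/G$ of the known-covariance noncentrality. No valid test does better uniformly over covariances (Theorem 4). With bounded nonproportional Gaussian covariances, a common first-stage direction, and $d/G$ bounded below one, the test remains asymptotically valid (Theorem 5).

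### 1.1 Related literature

The score statistic is due to Kleibergen (2005). Newey and Windmeijer (2009) study the uncentered continuously updated form when the number of moments grows slowly. For the homoskedastic version, Bekker and Kleibergen (2003) show that the exact Gaussian distribution depends on instrument strength, and they bound it.

Three papers are closest to our exact results. Wang and Zhang (2024) prove the validity of wild bootstrap AR tests with few large clusters and arbitrary cluster covariances. Their results for bootstrap score tests require at least one strongly identified cluster. Hwang (2021) derives fixed-$G$ limits for GMM with homogeneous clusters under strong identification. Martínez-Iriarte, Sun and Wang (2020) obtain a fixed-smoothing $F$ limit for an adjusted score statistic in time series, for unidentified and nearly weakly identified parameters. Theorem 1 restricts the cluster covariances but places no restriction on identification.

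Boot and Ligtenberg (2025) use sign symmetry to handle proportionally many moments. For independent observations, they show that the score test is asymptotically conservative under a leverage bound. Their clustered result concerns AR. Theorem 5 borrows their conditioning device and gives a clustered counterpart for the score. Ligtenberg (2026), Kolesár et al. (2026), and Huo, Wu and Guo (2026) study different statistics, based on leaving clusters out, as $G\to\infty$.

Our rotation argument is related to that of Läuter (1996), who obtains exact tests with weights that depend on the total cross-product matrix. Here the weights also depend on the column space of the data, and rows may have unequal scales. Sign-change calibration follows Efron (1969), Kline and Santos (2012), and Canay, Romano and Shaikh (2017). The known-direction distribution in Theorem 4(i) is familiar from adaptive signal detection (Reed, Mallett and Brennan, 1974; Kelly, 1986; De Maio, 2007).

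Section 2 defines the statistics, and Section 3 gives the exact results. Section 4 lets $d$ grow with $G$, and Section 5 discusses limitations. Proofs are in the Appendix.

## 2. Model and Statistics

### 2.1 Setup

The PLIV model is
$$
Y=\tau_0D+g_0(W)+\zeta,\qquad \mathbb E[\zeta\mid Z,W]=0,
$$
with scalar $D$ and $Z\in\mathbb R^d$. Let $\mu_0,r_0,\pi_0$ be the conditional means of $Y,D,Z$ given $W$, and let $\tilde Y,\tilde D,\tilde Z$ be the corresponding residuals. The score and Jacobian of cluster $c$ are
$$
S_c(t)=\sum_{i\in c}\tilde Z_i(\tilde Y_i-t\tilde D_i),\qquad Q_c=-\sum_{i\in c}\tilde Z_i\tilde D_i .
$$
Stack them as the rows of $G\times d$ matrices $S(t)$ and $Q$. Throughout, $1\le d<G$. We omit the argument when $t=\tau_0$.

Write $\iota$ for the vector of $G$ ones, $\Lambda_v=\operatorname{diag}(v)$, and $\sim$ for equality in distribution. For a matrix $X$ of full column rank, let $X^+=X(X'X)^{-1}$. Put
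$$
P=S(S'S)^{-1}S',\qquad M=I-P .
$$
The clustered AR statistic is $\mathrm{AR}=\iota'P\iota\le G$.

### 2.2 The score as a sum of cluster weights

With both covariance blocks uncentered, the adjusted Jacobian is proportional to
$$
q=Q'\iota-Q'S(S'S)^{-1}S'\iota=Q'M\iota .
$$
The score statistic is then
$$
K=(\iota'\omega)^2,\qquad \omega=\frac{S^+q}{\|S^+q\|}. \tag{1}
$$
The unit vector $\omega$ has one coordinate per cluster. We calibrate $K$ by changing the signs of these coordinates:
$$
\hat p=2^{-G}\,\#\bigl\{\epsilon\in\{-1,1\}^G:\ |\epsilon'\omega|\ge|\iota'\omega|\bigr\}. \tag{2}
$$
Nothing is re-estimated in (2).

### 2.3 Proportional cluster covariances

Our leading case is the **proportional Gaussian model**. The pairs $(S_c,Q_c)$ are independent across clusters and jointly Gaussian, with
$$
\mathbb ES_c=0,\qquad \operatorname{Var}(S_c)=\sigma_c^2\Sigma,\qquad \operatorname{Cov}(S_c,Q_c)=\sigma_c^2\Sigma B. \tag{3}
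$$
The scales $\sigma_c>0$ and the matrices $\Sigma\succ0$ and $B$ are unknown. The means and variances of the $Q_c$ are unrestricted, except that we exclude the degenerate case $Q=SB$.

This model is the large-cluster limit when the clusters are independent stretches, of different lengths, of one weakly dependent process. Cluster-specific first-stage coefficients preserve (3) if $\zeta$ has mean zero given the instruments and controls of the whole cluster.

The proof of exactness uses only the following properties.

**Assumption 1.** $S=X\Sigma^{1/2}$ and $Q=SB+R$, where $\Sigma\succ0$ and $B$ are nonrandom, and:

- (a) $(XO,R)\sim(X,R)$ for every orthogonal $d\times d$ matrix $O$;
- (b) $\Lambda_\epsilon X\sim X$ for every $\epsilon\in\{-1,1\}^G$;
- (c) $R\ne0$ almost surely, and $X$ has a Lebesgue density given $R$.

Model (3) satisfies Assumption 1, because $R=Q-SB$ is independent of $S$. The assumption also covers independent elliptical scores with densities and a common shape matrix, together with any nonzero $R$ independent of them. No moments are required.

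## 3. Exact Inference

### 3.1 Sign symmetry of the weights

Reversing the sign of one cluster score changes $M$, and therefore changes $q$. Symmetry of the scores alone thus does not justify (2). The additional fact we use is that $q=R'M\iota$ depends on $S$ only through its column space. Given that space and $R$, the orientation of $X$ is uniformly random, so the value of $q$ does not affect the distribution of $\omega$.

**Theorem 1 (Exactness of the sign-change score test).** *Suppose Assumption 1 holds. Then $q\ne0$ almost surely, and:*

*(i) If $\theta$ is uniform on the unit sphere of $\mathbb R^d$ and independent of $X$, then*
$$
(P,\omega)\sim\Bigl(P,\ \frac{X^+\theta}{\|X^+\theta\|}\Bigr).
$$
*In particular, the joint law of $(\mathrm{AR},K)$ depends only on the law of $X$.*

*(ii) $(\Lambda_\epsilon P\Lambda_\epsilon,\Lambda_\epsilon\omega)\sim(P,\omega)$ for every $\epsilon\in\{-1,1\}^G$.*

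*(iii) For every $\alpha\in(0,1)$,*
$$
\Pr(\hat p\le\alpha)=\frac{\lfloor 2^{G-1}\alpha\rfloor}{2^{G-1}}. \tag{4}
$$

The set $\{t:\hat p(t)>\alpha\}$ therefore has known coverage of at least $1-\alpha$. This holds when all instruments are irrelevant, when first stages have opposite signs in different clusters, and when $d=G-1$.

Part (ii) also calibrates any fixed function of $(\mathrm{AR},K)$, by comparison with the same function of $(\epsilon'P\epsilon,(\epsilon'\omega)^2)$. Such combinations are useful because $K(t)$ vanishes at stationary points of $\mathrm{AR}(t)$, including its maxima.

### 3.2 Closed-form reference distributions

Gaussian scores permit calibration without sign changes.

**Corollary 1 (Gaussian null distribution).** *Consider the proportional Gaussian model.*

*(i) If the $\sigma_c$ are equal, then*
$$
\frac1G\,(K,\ \mathrm{AR}-K,\ G-\mathrm{AR})\sim\operatorname{Dirichlet}\Bigl(\frac12,\frac{d-1}2,\frac{G-d}2\Bigr),
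$$
*where the middle coordinate is zero if $d=1$. Consequently,*
$$
\frac{(G-1)K}{G-K}\sim F_{1,G-1},\qquad \frac{(G-d)K}{G-\mathrm{AR}}\sim F_{1,G-d}. \tag{5}
$$

*(ii) In general, with $\kappa=\max_c\sigma_c/\min_c\sigma_c$,*
$$
\sup_x\bigl|\Pr(K\le x)-\Pr(\chi_1^2\le x)\bigr|\le 2\kappa^4/\sqrt G .
$$

With 51 equal-scale clusters, $K$ has the same null law for one instrument as for fifty. Known scales can be equalized by dividing row $c$ of $(S,Q)$ by $\sigma_c$. The second statistic in (5) is the cluster analogue of the adjusted statistic of Martínez-Iriarte, Sun and Wang (2020). Here its $F$ law holds at every instrument strength.

### 3.3 Learned nuisance functions

Now fix $G$ and $d$, and let the total sample size $n$ grow. The data distribution may vary with $n$, with $\tau_0$ fixed. Form $\hat S$ and $\hat Q$ from cross-fitted residuals. For a fixed function $f$, write $\|f\|_c^2=n^{-1}\sum_{i\in c}\mathbb E\|f(W_i)\|^2$.

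**Assumption 2.** Clusters are independent. For a constant $C$ and every cluster $c$:

- (a) Each $(\tilde Y_i,\tilde D_i,\tilde Z_i)$ has mean zero and second moments at most $C$, given $W_i$.
- (b) $\operatorname{Var}(\sum_{i\in c}f_i)\le C\sum_{i\in c}\mathbb Ef_i^2$ for all square-integrable $f_i=f(Y_i,D_i,Z_i,W_i)$.
- (c) The functions $(\hat\mu,\hat r,\hat\pi)$ used for cluster $c$ are fitted and selected without that cluster. Their errors are $o_p(1)$ in $\|\cdot\|_c$, and
$$\|\hat\pi-\pi_0\|_c\,(\|\hat\mu-\mu_0\|_c+\|\hat r-r_0\|_c)=o_p(n^{-1/2}).$$
- (d) $n^{-1/2}(S_c,Q_c-\mathbb EQ_c)$ converges in distribution to a nonsingular centered Gaussian vector, and these limits satisfy (3).

**Theorem 2 (Cross-fitted inference with a fixed number of clusters).** *Suppose Assumption 2 holds, and compute (1) and (2) from $(\hat S,\hat Q)$. For every sequence of mean Jacobians $\mathbb EQ$, the rejection probability converges to the right side of (4). The pair $(\mathrm{AR},K)$ converges to its law in the proportional Gaussian model, so Corollary 1 holds in the limit.*

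The theorem allows strong, weak, and irrelevant instruments in any combination across clusters.

## 4. Many Instruments Relative to Clusters

### 4.1 Centering the covariance blocks

Centering both covariance blocks gives
$$
K^{\rm cen}=\frac{G^2K}{(G-\mathrm{AR})(G-\mathrm{AR}+K)}. \tag{6}
$$
This statistic is pivotal in the equal-scale model. By Corollary 1, it converges to $\chi_1^2/(1-\gamma)^2$ when $d/G\to\gamma<1$, so it needs larger critical values.

Meng (2026, Section 3.2.2) centers the Jacobian in the cross-covariance and leaves the score covariance uncentered. This replaces $q$ in (1) by
$$
q^{\rm mix}=q+\frac{\mathrm{AR}}G\,Q'\iota .
$$
Call the resulting statistic $K^{\rm mix}$. The extra term restores part of the endogenous component that the adjustment was designed to remove.

**Theorem 3 (A threshold for mixed centering).** *Let $S$ and $E$ be independent $G\times d$ matrices of i.i.d. standard normal entries, and let $Q=\iota g'+bS+E$.*

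*(i) For fixed $G,d,g$, $K^{\rm mix}\to\mathrm{AR}$ almost surely as $|b|\to\infty$.*

*(ii) Fix $b\ne0$, and let $G\to\infty$ with $\limsup d/G<1$.*

- *If $d^3/G^2\to0$, then $K^{\rm mix}\Rightarrow\chi_1^2$ along every sequence of vectors $g$.*
- *If $g=0$ and $d^3/G^2\to\lambda\in(0,\infty)$, then $K^{\rm mix}\Rightarrow\chi_1^2(b^2\lambda)$, a noncentral limit.*
- *If $g=0$ and $d^3/G^2\to\infty$, then $K^{\rm mix}\to\infty$ in probability.*

The score–Jacobian correlation in this model is $b/\sqrt{1+b^2}$. At $(d,G)=(30,51)$, the ratio $d^3/G^2$ is about $10.4$. At those dimensions, the nominal 5% test based on $K^{\rm mix}$ has null rejection probability above $0.999$ once the correlation is close enough to one. The tests in (5) remain exact.

Theorem 3 does not contradict Meng's theorem, which fixes $d$ and imposes a nondegeneracy condition. It shows that an algebraic choice that is negligible under those conditions can matter at the dimensions of the application.

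### 4.2 Local power

Under strong identification, the noise in the rescaled Jacobian vanishes as clusters grow. With homogeneous clusters, local alternatives lead to the following experiment.

**Theorem 4 (Local power and a maximin bound).** *Let $Q=\iota g'$ with $g\ne0$. Let the rows of $S(t)$ be i.i.d. $N(\Delta g,\Sigma)$, where $\Delta=t-\tau_0$ and $\Sigma\succ0$. Put $\nu^2=G\Delta^2g'\Sigma^{-1}g$.*

*(i) For independent $N\sim N(0,1)$, $V\sim\chi^2_{G-d}$, and $L\sim\operatorname{Beta}(\frac{G-d+1}2,\frac{d-1}2)$, with $L=1$ if $d=1$,*
$$
K(t)\sim GL\,\frac{(N+\nu\sqrt L)^2}{(N+\nu\sqrt L)^2+V}.
$$

*(ii) Let $G\to\infty$ and $d/G\to\gamma<1$, with $\nu>0$ fixed. The power of the level-$\alpha$ $F_{1,G-1}$ test in (5) converges to*
$$
\Pi=\Pr\bigl\{\chi_1^2\bigl((1-\gamma)\nu^2\bigr)>\chi^2_{1,1-\alpha}\bigr\}.
$$

*(iii) Along the same sequence, consider any tests that have level $\alpha$ for every $\Sigma$. The infimum of their power, over all $(\Delta,\Sigma)$ with the given $\nu$, has limit superior at most $\Pi$.*

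An oracle that knows $\Sigma$ attains noncentrality $\nu^2$. The factor $1-\gamma$ is therefore the unavoidable cost of an unrestricted covariance matrix in this experiment.

### 4.3 Nonproportional covariances

With many clusters, proportionality can be dropped if the mean Jacobians share a direction.

**Theorem 5 (Validity under covariance heterogeneity).** *Fix $\kappa\ge1$ and $\bar\gamma<1$. Let $\mathcal P_G$ contain all laws with $d\le\bar\gamma G$ and independent*
$$
(S_c,Q_c)\sim N\bigl((0,a_cg),\Psi_c\bigr),
$$
*where $g\in\mathbb R^d$ is arbitrary, and the scalars $a_c$ and the eigenvalues of $\Psi_c$ lie in $[1/\kappa,\kappa]$. Then*
$$
\limsup_{G\to\infty}\ \sup_{\mathcal P_G}\Pr(K>\chi^2_{1,1-\alpha})\le\alpha,\qquad
\limsup_{G\to\infty}\ \sup_{\mathcal P_G}\Pr(\hat p\le\alpha)\le\alpha .
$$

Theorem 1 leaves first stages free, and Theorem 5 lets covariance shapes vary. Validity can fail when both are unrestricted.

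**Example.** Take $d$ blocks of $m$ clusters each, with $m$ even, and let $e_j$ be the $j$th coordinate vector. In block $j$, let $S_c=x_ce_j$ and $Q_c=f_ce_j$. The $x_c$ are independent standard normals, and the constants $f_c=\pm1$ sum to zero within each block. The block sums $z_j=m^{-1/2}\sum x_c$ and $u_j=m^{-1/2}\sum f_cx_c$ are independent standard normals.

As $m\to\infty$, $S'S/m\to I$ and $q_j=-u_jz_j+o_p(1)$. Hence
$$
K\Rightarrow\frac{(\sum_ju_jz_j^2)^2}{\sum_ju_j^2z_j^2}.
$$
As $d\to\infty$, this law converges to $3\chi_1^2$, and the nominal 5% test rejects with probability about $0.26$. The sign-change test has the same limit, because $\max_c\omega_c^2\le\max_cP_{cc}\to0$ in probability.

## 5. Discussion and Conclusion

Under proportional cluster covariances, the cluster-count ceiling does not prevent exact score inference. The procedure is to leave both covariance blocks uncentered, compute $\omega$, and change its signs. Additional instruments affect power, but they do not affect size as long as $d<G$.

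Exactness requires more homogeneity than a sign-change AR test does. Our results also do not cover general non-Gaussian small clusters, or learned nuisances when $d$ and $G$ grow together. We have not reanalyzed the quarter-of-birth data or tested (3) in them.

Theorem 1 calibrates fixed combinations of AR and the score. A conditional likelihood-ratio test chooses its combination from estimated instrument strength, which depends on the signs of the scores. Whether it has an exact analogue under Assumption 1 remains open.

## Appendix A. Proofs

We use two standard inequalities.

- For a centered Gaussian vector $\xi$ and fixed $x$, $\Pr(\|\xi+x\|\le r)\le\Pr(\|\xi\|\le r)$ (Anderson, 1955).
- For a unit vector $v$ and independent fair signs $\epsilon$, the Kolmogorov distance between $\epsilon'v$ and $N(0,1)$ is at most $0.56\sum_c|v_c|^3$. This is the Berry–Esseen bound with the constant of Shevtsova (2010).

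### A.1 Proof of Theorem 1

**Lemma 1.** *Under Assumption 1, let $x=x(P,R)\in\mathbb R^d$ be measurable and almost surely nonzero. With $\theta$ as in Theorem 1,*
$$
\Bigl(P,\frac{S^+x}{\|S^+x\|}\Bigr)\sim\Bigl(P,\frac{X^+\theta}{\|X^+\theta\|}\Bigr).
$$

*Proof.* We have $S^+=X^+\Sigma^{-1/2}$. Let $O$ be Haar distributed on the orthogonal group and independent of $(X,R)$. By (a), replacing $X$ by $XO$ preserves the joint law with $R$. The replacement leaves $P$ and $x$ unchanged, and $(XO)^+=X^+O$. Thus
$$
(P,S^+x)\sim(P,X^+O\Sigma^{-1/2}x).
$$
Given $(X,R)$, the direction of $O\Sigma^{-1/2}x$ is uniform on the sphere. It is therefore independent of $X$ and can serve as $\theta$. ∎

Since $S'M=0$, we have $q=R'M\iota$. We first show that $q\neq0$. Fix a nonzero $f\in\mathbb R^G$, and choose a unit vector $v$ with $v'\iota\ne0$ and $v'f\ne0$. Because $1\le d<G$, some $d$-dimensional subspace of $v^\perp$ contains $\iota-(v'\iota)v$. If this is the column space of $X$, then $f'M\iota=(v'\iota)(v'f)\ne0$.

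So $X\mapsto f'M\iota$ is a nonzero rational function, and its zeros have Lebesgue measure zero. Condition on $R$ and take $f$ to be a nonzero column of $R$. By (c), $q\ne0$ almost surely.

Lemma 1 with $x=q$ gives (i). Replacing $X$ by $\Lambda_\epsilon X$ sends $(P,X^+\theta)$ to $(\Lambda_\epsilon P\Lambda_\epsilon,\Lambda_\epsilon X^+\theta)$. Hence (i) and (b) give (ii).

For (iii), fix $f\ne0$ and $\theta$. The rational function $X\mapsto f'X^+\theta$ is nonzero at any $X$ with orthonormal columns and $X\theta=f/\|f\|$. By (i), $\Pr(f'\omega=0)=0$. Apply this to sums and differences of sign vectors. Almost surely, the values $|\epsilon'\omega|$ are distinct across the $2^{G-1}$ pairs $\{\epsilon,-\epsilon\}$. By (ii), the rank of $|\iota'\omega|$ among these values is uniform. This proves (4). ∎

### A.2 Proof of Corollary 1 and equation (6)

(i) With equal scales, $HX\sim X$ for every orthogonal $G\times G$ matrix $H$. Theorem 1(i) gives $(HPH',H\omega)\sim(P,\omega)$. We may therefore replace $\iota/\sqrt G$ by an independent uniform unit vector. The three coordinates are its squared projections on the mutually orthogonal ranges of $\omega\omega'$, $P-\omega\omega'$, and $M$. These have dimensions $1$, $d-1$, and $G-d$, which gives the Dirichlet law and (5).

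(ii) Write $X=\Lambda_\sigma X_0$, where $X_0$ has i.i.d. standard normal entries. In the polar decomposition $X_0=UV$, the matrix $U$ is uniform among matrices with orthonormal columns and is independent of $V=(X_0'X_0)^{1/2}$. With $H=(U'\Lambda_\sigma^2U)^{-1}$, we have $X^+\theta=\Lambda_\sigma UHV^{-1}\theta$. The direction $\vartheta$ of $V^{-1}\theta$ is uniform and independent of $U$. We may thus take
$$
\omega_c=\frac{\sigma_cU_c'H\vartheta}{(\vartheta'H\vartheta)^{1/2}},
$$
where $U_c'$ is row $c$ of $U$. It follows that $|\omega_c|\le\sigma_{\max}^2|U_c'H\vartheta|$, with $\|HU_c\|\le\sigma_{\min}^{-2}\|U_c\|$. The identities
$$
\mathbb E(x'\vartheta)^4=\frac{3\|x\|^4}{d(d+2)},\qquad \mathbb E\|U_c\|^4=\frac{d(d+2)}{G(G+2)}
$$
give $\mathbb E\sum_c\omega_c^4\le3\kappa^8/(G+2)$. By Cauchy–Schwarz and Jensen's inequality, $\mathbb E\sum_c|\omega_c|^3\le\sqrt3\,\kappa^4/\sqrt G$.

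By Theorem 1(ii), $K\sim(\epsilon'\omega)^2$ for independent fair signs. Apply the Berry–Esseen bound given $\omega$ at both endpoints, and note that $1.12\sqrt3<2$.

For (6), the centered adjusted Jacobian is the intercept in the regression of $Q$ on $(\iota,S)$. This intercept is $q/(\iota'M\iota)$, so its direction is that of $q$. Put $m=S'\iota/G$, $\Omega=S'S/G$, and $a=\mathrm{AR}/G$. The Sherman–Morrison formula gives
$$
m'(\Omega-mm')^{-1}q=\frac{m'\Omega^{-1}q}{1-a},\qquad
q'(\Omega-mm')^{-1}q=q'\Omega^{-1}q\,\Bigl(1+\frac{K/G}{1-a}\Bigr).
$$
Substitution into the score statistic yields (6). ∎

### A.3 Proof of Theorem 2

The first step is the usual orthogonality argument (Chernozhukov et al., 2018). Condition on the fitted functions for cluster $c$, and write $\delta_\pi=\hat\pi-\pi_0$ and $\delta_r=\hat r-r_0$. Then
$$
\hat Q_c-Q_c=\sum_{i\in c}\bigl\{\delta_\pi(W_i)\tilde D_i+\tilde Z_i\delta_r(W_i)-\delta_\pi(W_i)\delta_r(W_i)\bigr\}.
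$$
By (a) and (b), the first two sums have mean zero and second moments bounded by a constant times $n(\|\delta_\pi\|_c^2+\|\delta_r\|_c^2)$. The third has expected norm at most $n\|\delta_\pi\|_c\|\delta_r\|_c$. By (c) and the conditional Markov inequality, $\hat Q-Q=o_p(\sqrt n)$. Repeating the argument for $Y$ gives $\hat S-S=o_p(\sqrt n)$.

Let $(S^*,S^*B+R^*)$ be the stacked limit in (d), and put $\ell_n=\sqrt n+\|\mathbb EQ\|_F$. Every subsequence has a further subsequence along which $\sqrt n/\ell_n\to s$ and $\mathbb EQ/\ell_n\to\Gamma$, with $s+\|\Gamma\|_F=1$. Along it,
$$
(\hat S/\sqrt n,\ \hat Q/\ell_n)\Rightarrow\bigl(S^*,\ S^*(sB)+sR^*+\Gamma\bigr).
$$
The matrix $sR^*+\Gamma$ is independent of $S^*$. It has a density if $s>0$ and has norm one if $s=0$. The limit therefore belongs to the proportional Gaussian model.

The statistics are invariant to positive rescaling of either matrix. By Section A.1, they are almost surely continuous at the limit, and $\hat p$ is locally constant there. The continuous mapping theorem applies. By Theorem 1(i), the limiting law does not depend on the subsequence. ∎

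### A.4 Proof of Theorem 3

Put $a=\mathrm{AR}/G$ and $R=\iota g'+E$. Then
$$
q^{\rm mix}=q_0+baS'\iota,\qquad q_0=R'(M\iota+a\iota).
$$
We have $\iota'(M\iota+a\iota)=G$ and $\|M\iota+a\iota\|^2=G(1+a-a^2)$. Hence
$$
q_0=Gg+\{G(1+a-a^2)\}^{1/2}\xi,
$$
where $\xi\sim N(0,I_d)$ is independent of $S$.

Let $h=\|S^+q_0\|$, $T_0=\iota'S^+q_0/h$, and $\beta=ba/h$. The vector $q_0$ is a function of $(P,R)$. By Lemma 1 and the rotation argument in Section A.2, $S^+q_0/h$ is uniform on the unit sphere of $\mathbb R^G$. Thus $T_0\Rightarrow N(0,1)$ as $G\to\infty$. Since $S^+S'\iota=P\iota$,
$$
K^{\rm mix}=\frac{(T_0+\beta\,\mathrm{AR})^2}{1+2\beta T_0+\beta^2\mathrm{AR}},\qquad |T_0|\le\sqrt{\mathrm{AR}}. \tag{7}
$$
Only $\beta$ depends on $b$, so letting $|b|\to\infty$ proves (i).

For (ii), note that $h^2\ge\|q_0\|^2/\|S\|_{\rm op}^2$ and $\|S\|_{\rm op}^2=O_p(G)$. By Anderson's inequality given $S$, $\|q_0\|^2/G$ stochastically dominates $\chi_d^2$. Hence $\sqrt d/h=O_p(1)$ uniformly in $g$. Since $\mathbb E\,\mathrm{AR}=d$,
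$$
\beta\,\mathrm{AR}=O_p(d^{3/2}/G),\qquad \beta\sqrt{\mathrm{AR}}=O_p(d/G).
$$
Equation (7) now proves the first case.

In the other two cases, $d\to\infty$ and $\mathrm{AR}/d\to1$ in probability. With $g=0$,
$$
h^2=G(1+a-a^2)\,\xi'(S'S)^{-1}\xi,
$$
and $\xi'(S'S)^{-1}\xi$ is a ratio of independent $\chi_d^2$ and $\chi^2_{G-d+1}$ variables. If $d^3/G^2\to\lambda$, then $h^2/d\to1$ in probability. So $\beta\,\mathrm{AR}\to b\sqrt\lambda$, and the denominator in (7) tends to one.

If $d^3/G^2\to\infty$, then $h^2=O_p(d)$, so $|\beta|\mathrm{AR}\to\infty$ in probability. The denominator in (7) is at most $(1+|\beta|\sqrt{\mathrm{AR}})^2$. Therefore
$$
\sqrt{K^{\rm mix}}\ge\tfrac12\min\bigl(|\beta|\mathrm{AR},\sqrt{\mathrm{AR}}\bigr)-|T_0|\to\infty
$$
in probability. ∎

### A.5 Proof of Theorem 4

(i) Multiplying $S(t)$ and $Q$ on the right by the same nonsingular matrix leaves $K(t)$ unchanged. We may thus take $\Sigma=I$ and $g\propto e_1$. Write $S(t)=(s,X_2)$, where $s=\pm\nu\iota/\sqrt G+z$ and $(z,X_2)$ has i.i.d. standard normal entries. Let $M_2$ project on the orthogonal complement of the columns of $X_2$. Partitioned regression gives $S(t)^+e_1\propto M_2s$, so
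$$
K(t)=\frac{(\iota'M_2s)^2}{\|M_2s\|^2}.
$$
The variable $L=\iota'M_2\iota/G$ has the stated beta law. Given $X_2$, the component of $M_2s$ along $M_2\iota$ is $N(\pm\nu\sqrt L,1)$. Its other $G-d$ components are independent standard normals. This proves (i).

(ii) We have $L\to1-\gamma$ and $V/G\to1-\gamma$ in probability. The critical value for $K$ tends to $\chi^2_{1,1-\alpha}$. Apply (i).

(iii) Take $g=e_1$, and consider the submodel $s=\Delta\iota+X_2\beta+z$ with $\beta\in\mathbb R^{d-1}$. Here $g'\Sigma^{-1}g=1$ for every $\beta$. Give $\beta$ the prior $N(0,rI)$ under both hypotheses. Under the alternative, let $\Delta=\pm\nu/\sqrt G$ with equal probability. The likelihood ratio of the two mixtures is $\mathcal L(N,L_r)$, where
$$
\mathcal L(x,l)=e^{-\nu^2l/2}\cosh(\nu\sqrt l\,x),\qquad L_r=\iota'(I+rX_2X_2')^{-1}\iota/G .
$$
Under the null mixture, $N$ is standard normal and independent of $L_r$.

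For every $k\ge0$, the mixture power of a level-$\alpha$ test is at most $k\alpha+\mathbb E\{\mathcal L(N,L_r)-k\}_+$. The same bound holds for the infimum of its power. Let $r\to\infty$, so that $L_r\to L$, and then let $G\to\infty$. By domination by $\cosh(\nu N)$, the bound converges to
$$
k\alpha+\mathbb E\{\mathcal L(N,1-\gamma)-k\}_+ .
$$
Let $z_*$ be the $1-\alpha/2$ normal quantile and choose $k=\mathcal L(z_*,1-\gamma)$. The bound becomes $\mathbb E[\mathcal L(N,1-\gamma)1\{|N|>z_*\}]=\Pi$. ∎

### A.6 Proof of Theorem 5

**Lemma 2.** *Consider a sequence of nonrandom $(A,w)$ with $A=PAM$ and $w=Pw$, where $P$ and $M$ are complementary orthogonal projections. Suppose $\|A\|_F^2+\|w\|^2=1$ and $\max_cI_c\to0$, where*
$$
I_c=\|Ae_c\|^2+\|A'e_c\|^2+w_c^2 .
$$
*Let $y=A\epsilon+w$ for independent fair signs $\epsilon$. Then $1/\|y\|=O_p(1)$ and $\max_c|y_c|\to0$ in probability. Every subsequential limit of $\epsilon'y/\|y\|$ is a mixture of centered normals with variances at most one.*

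*Proof.* Define
$$
U(x)=\sum_{c\ne j}A_{cj}x_cx_j+w'x,\qquad H(x)=1+\sum_{c\ne j}(A'A)_{cj}x_cx_j+2w'Ax .
$$
Since $\operatorname{tr}A=\operatorname{tr}(AMP)=0$, we have $(\epsilon'y,\|y\|^2)=(U(\epsilon),H(\epsilon))$. The map
$$
\Phi(x,x^*)=\Bigl(U(x)+\sum_cA_{cc}x_c^*,\ H(x)\Bigr)
$$
is affine in each pair $(x_c,x_c^*)$. Compare the inputs $(z_c,z_c^2-1)$ and $(\epsilon_c,\sqrt2z_c^*)$, where $z$ and $z^*$ are independent standard normal vectors, independent of $\epsilon$. Both inputs have mean zero, covariance $\operatorname{diag}(1,2)$, and finite third moments.

Replace the pairs one at a time. The coefficients of pair $c$ are affine functions of the other $x_j$ and are independent of that pair. Their $L^3$ norms are $O(\sqrt{I_c})$, because $\|A\|_{\rm op}\le1$ and $\|w\|\le1$. By a third-order Taylor expansion, the two characteristic functions of $\Phi$ differ at each fixed argument by $O(\sum_cI_c^{3/2})$. This tends to zero, since $\sum_cI_c\le2$.

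With the first input,
$$
\Phi=\bigl(z'(Az+w),\ \|Az+w\|^2+o_p(1)\bigr),
$$
where the remainder has variance $2\sum_c\|Ae_c\|^4\to0$. The vector $Az+w$ is a function of $Mz$ and lies in the range of $P$. Since $Pz$ is independent of $Mz$, the first coordinate is $N(0,\|Az+w\|^2)$ given $Mz$.

Pass to a subsequence along which $(U(\epsilon),H(\epsilon))\Rightarrow(U_\infty,H_\infty)$, $2\sum_cA_{cc}^2\to v$, and $\|A\|_F$ converges. Equating the limits under the two inputs gives
$$
e^{-u^2v/2}\,\mathbb E[e^{iuU_\infty}\mid H_\infty]=e^{-u^2H_\infty/2}.
$$
Hence $H_\infty\ge v$, and $U_\infty$ is $N(0,H_\infty-v)$ given $H_\infty$.

If $\|A\|_F\to0$, then $H_\infty=1$. Otherwise, Anderson's and Markov's inequalities give
$$
\Pr(\|Az+w\|^2\le\delta)\le e\,\mathbb E\,e^{-\|Az\|^2/\delta}\le e\,(1+2\|A\|_F^2/\delta)^{-1/2}.
$$
In either case $H_\infty>0$ almost surely, which proves the claims about $\|y\|$ and the ratio. Finally, $\mathbb E\sum_cy_c^4=O(\sum_cI_c^2)\to0$. ∎

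Take any sequence of laws in $\mathcal P_G$, and let $E=Q-ag'$. Replacing $(S,E)$ by $(\Lambda_\epsilon S,\Lambda_\epsilon E)$, with independent fair signs, preserves the law of the data. After this replacement, $\omega=\Lambda_\epsilon y/\|y\|$, where
$$
y=A\epsilon+\frac{\epsilon'\Lambda_aM\epsilon}{\operatorname{tr}(\Lambda_aM)}\,w,\qquad A=S^+E'M,\qquad w=\operatorname{tr}(\Lambda_aM)\,S^+g. \tag{8}
$$
These satisfy $A=PAM$ and $w=Pw$. Given $(S,E)$, the numerator of the fraction in (8) has mean $\operatorname{tr}(\Lambda_aM)\ge(1-\bar\gamma)G/\kappa$ and variance at most $2\kappa^2G$. The fraction therefore tends to one in probability, uniformly in $(S,E)$.

It remains to check the condition on $I_c$ after normalization. Below, $C$ denotes constants depending only on $(\kappa,\bar\gamma)$, and bounds hold with probability tending to one. Standard Gaussian bounds give
$$
\|S\|_{\rm op}+\|E\|_{\rm op}\le C\sqrt G,\qquad \max_c(\|S_c\|^2+\|E_c\|^2)\le C(d+\log G).
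$$

Let $S_{-c}$ omit row $c$. For a unit vector $x$, the coordinates of $S_{-c}x$ are independent with bounded densities. Thus $\Pr(\|S_{-c}x\|\le2\delta\sqrt G)\le(C\delta)^{G-1}$. Take a union bound over $c$ and over a $(\delta/C)$-net of the sphere with at most $(3C/\delta)^d$ points. Since $d\le\bar\gamma G$, a sufficiently small fixed $\delta$ makes the total probability vanish. All singular values of $S$ and of every $S_{-c}$ are then at least $\delta\sqrt G$.

Given $S$, the rows of $E$ are independent Gaussian vectors with covariances at least $I/\kappa$. Splitting off an independent isotropic component and applying Anderson's inequality shows that $\|ME\|_F^2$ stochastically dominates $\chi^2_{(G-d)d}/\kappa$. Hence
$$
\|A\|_F^2\ge\|ME\|_F^2/\|S\|_{\rm op}^2\ge d/C .
$$
The identities $A'e_c=ME(S'S)^{-1}S_c$ and $Ae_c=S^+\{E_c-E'S(S'S)^{-1}S_c\}$ give
$$
\max_c\frac{\|Ae_c\|^2+\|A'e_c\|^2}{\|A\|_F^2}\le\frac{C(d+\log G)}{Gd}\to0 .
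$$

If $g\ne0$, then $|S_c'(S'S)^{-1}g|\le|S_c'(S_{-c}'S_{-c})^{-1}g|$ by the Sherman–Morrison formula. Given $S_{-c}$, the right side is the absolute value of a centered normal with standard deviation at most $C\|g\|/G$. Also $\|S^+g\|^2\ge\|g\|^2/(CG)$. Hence $\max_cw_c^2/\|w\|^2\le C(\log G)/G$. If $g=0$, then $w=0$.

Divide $(A,w)$ by $(\|A\|_F^2+\|w\|^2)^{1/2}$ and apply Lemma 2 given $(S,E)$. Replacing the fraction in (8) by one changes $y$ and $\epsilon'y$ by $o_p(1)$, because $\|w\|\le1$ and $\epsilon'w=O_p(1)$. This proves the bound for $K$. Lemma 2 also gives $\max_c|\omega_c|\to0$ in probability. By the Berry–Esseen bound, $\hat p$ differs by $o_p(1)$ from the $\chi_1^2$ tail probability at $K$, which proves the second bound. ∎
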